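# Optimal approximation of stochastic integrals from many trajectories in the analytic noise model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Itô integration of processes that are Hölder continuous in the $r$th mean with exponent $\varrho$ and have a supremum in $L^q$, $q>2$. We assume that $M$ independent trajectories are each observed at $n$ points, and that all Wiener trajectories are corrupted by the same unknown function, strictly increasing in the space variable.

We construct a multilevel quadrature that uses only the ranks of the Wiener values across trajectories. Its mean absolute error is $\mathcal O(n^{-\varrho}+\delta_1+M^{-1/2})$ for $\varrho>1/4$ and $\mathcal O(n^{-\varrho}+\delta_1+M^{-2\varrho})$ for $\varrho<1/4$, where $\delta_1$ is the precision of the integrand. The disturbance of the Wiener process need be neither small nor continuous. These bounds are optimal for nonadaptive information whenever its precision level $\delta_2$ is at least $M^{-1/2}$. For every $L^p$ error with $1\le p\le r$, $p<q$, and fixed $\delta_2>0$, we find the minimal error up to logarithms of $M$. Finally, for $\varrho>1/4$ and Lipschitz payoffs, we remove $\delta_2$ from the root mean square error bound for Monte Carlo approximation.

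**Key words:** Wiener process, noisy information, analytic noise model, ranks, minimal error, Monte Carlo

**Mathematics Subject Classification:** 65C30, 68Q25, 62G30.

## 1. Introduction

This paper concerns the approximation of
$$\mathcal I(X,W)=\int_0^1X(t)\,dW(t)$$
from finitely many corrupted values of a process $X$ and a Wiener process $W$. In the analytic noise model of Kałuża, Morkisz and Przybyłowicz [5], one observes $X(t)+\delta_1p_X(t,X(t))$ and $W(t)+\delta_2p_W(t,W(t))$, where $p_X$ and $p_W$ are unknown deterministic functions.

For $p_W\in C^{1,2}$ with polynomially bounded derivatives, the Riemann–Maruyama quadrature has error $\mathcal O(n^{-\varrho}+\delta_1+\delta_2)$ [5]. For rougher $p_W$, the bounds in [5] multiply $\delta_2$ by a positive power of $n$. Baranek et al. [1] extended the model to stochastic differential equations. In that setting, Morkisz, Przybyłowicz and Wiącek [9] proved that an error of the order of the Wiener precision is unavoidable, even if the whole corrupted path is known.

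These results treat each trajectory separately. However, the computations in [5] process $M$ trajectories in parallel, all with the same $p_W$. The error bound given there for the resulting Monte Carlo estimate, with $\varrho=1/2$, is
$$C(n^{-1/2}+\delta_1+\delta_2+M^{-1/2}).\tag{1}$$
Since the law of $W$ is known, each trajectory carries information about the disturbance acting on the others. We therefore ask: *can additional trajectories replace precision, and at what rate?*

We answer this question for disturbances that preserve strict order at each time. For $q>2$ and fixed $\delta_2\in(0,1]$, the minimal error for one of the $M$ integrals has order $n^{-\varrho}+\delta_1+\varepsilon_M$, with $\varepsilon_M$ as follows (Theorem 2).

| Error norm | Condition | $\varepsilon_M$ |
|---|---|---|
| $L^1$ | $\varrho>1/4$ | $M^{-1/2}$ |
| $L^1$ | $\varrho=1/4$ | $M^{-1/2}$, up to logarithms |
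| $L^1$ | $\varrho<1/4$ | $M^{-2\varrho}$ |
| $L^r$ | $r<q$ | $M^{-\theta}$, up to logarithms, where $\frac1\theta=\frac1{2\varrho}+\frac{rq}{q-r}$ |

One algorithm gives all the upper bounds, and it uses none of $\varrho,r,q,\delta_1,\delta_2$. It also satisfies (1) with the term $\delta_2$ deleted (Theorem 3).

Replacing data by normal scores of their ranks is classical [13]. Related rank substitutions are used in simulation [4, 11], and ranks of smooth random curves are studied in [2]. The exponent $1/4$ is known from the fluctuations of order statistics of Brownian particles, see Harris [3] and Swanson [12]. As far as we know, minimal errors of Itô integration from such data have not been considered.

The difficulty is that the error of a score is much rougher in time than $W$, and it has to be integrated against a rough process that depends on $W$. We handle it by successive conditioning, in the spirit of mixingales [7] and stochastic sewing [6]. For the lower bounds we adapt the use of Ramsey's theorem to reduce general algorithms to comparison algorithms [8, 14].

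Section 2 describes the model. Section 3 contains the quadrature and its error bounds, and Section 4 the lower bounds. Section 5 treats Monte Carlo approximation and implementation.

## 2. Preliminaries

Let $W$ be a Wiener process with respect to a filtration $\{\Sigma_t\}$ on $(\Omega,\Sigma,\mathbb P)$ satisfying the usual conditions. We work on $[0,1]$; other intervals follow by scaling. Fix $\varrho\in(0,1]$, $2\le r\le q<\infty$ and $L>0$. As in [5], $F^{\varrho,r,q}_L$ is the class of progressively measurable processes with
$$\Big\|\sup_t|X(t)|\Big\|_q\le L,\qquad \|X(t)-X(z)\|_r\le L|t-z|^\varrho .$$

Let $\mathcal K^1$ consist of the Borel functions of $(t,y)$ bounded in absolute value by $1+|y|$. A Borel function $g:[0,1]\times\mathbb R\to\mathbb R$ is *order preserving* if $g(t,\cdot)$ is strictly increasing for every $t$. We use two classes of disturbances $g(t,y)=y+\delta_2p_W(t,y)$:

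- $\mathcal W_\uparrow(\delta_2)$, in which $p_W\in\mathcal K^1$ and $g$ is order preserving;
- the class $\mathcal W_0(\delta_2)$ of [5], in which $p_W\in C^{1,2}$ and $|\partial_tp_W|,|\partial_yp_W|,|\partial_y^2p_W|\le1$.

Elements of $\mathcal W_0(\delta_2)$ are order preserving for $\delta_2<1$. The disturbances tested in [5], given by $p_W=1$, $y$ and $yt^2$, belong to $\mathcal W_\uparrow(\delta_2)$ for every $\delta_2\ge 0$.

Let $M\ge2$, and let $(X_j,W_j)$, $j=1,\dots,M$, be the independent copies of $(X,W)$ on the product space $\Omega^M$. We identify $(X_1,W_1)$ with $(X,W)$. The observed processes are
$$\tilde X_j(t)=X_j(t)+\delta_1p_X(t,X_j(t)),\qquad \tilde W_j(t)=g(t,W_j(t)),$$
where $p_X\in\mathcal K^1$ and $g$ do not depend on $j$.

An algorithm $\mathcal A$ is a Borel function of the values $\tilde X_j(t_i)$ and $\tilde W_j(z_i)$, $j\le M$, $i\le n$, where the nodes $t_i,z_i\in[0,1]$ are fixed in advance. For $\mathcal W\in\{\mathcal W_\uparrow,\mathcal W_0\}$, the minimal error is
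$$e^{(p)}_{n,M}(\mathcal W,\delta_1,\delta_2)=\inf_{\mathcal A}\ \sup_{X\in F^{\varrho,r,q}_L,\ p_X\in\mathcal K^1,\ g\in\mathcal W(\delta_2)}\|\mathcal I(X,W)-\mathcal A\|_p .$$
By symmetry, the same data give approximations of all $M$ integrals with this error.

For $1\le p\le r$ with $p<q$, put
$$a=\frac1p-\frac1r,\qquad b=\frac1p-\frac1q,\qquad\theta_*=\frac{2\varrho b}{2\varrho+b-a},\qquad\theta=\min\Big\{\frac12,\,2\varrho,\,\theta_*\Big\}.$$

We write $\mathcal L=\partial_t+\frac12\partial_y^2$ and $\langle u\rangle=1+|u|$. The standard normal distribution function and density are $\Phi$ and $\phi$, and $\bar\Phi=1-\Phi$. Recall that
$$c\langle u\rangle\bar\Phi(|u|)\le\phi(u)\le C\langle u\rangle\bar\Phi(|u|).\tag{2}$$

For $2\le P<\infty$, let $|Y|_P$ be the $L^P$ norm over trajectories $2,\dots,M$, with the first trajectory frozen. We use two standard martingale inequalities. If $Y_i$ is adapted to a filtration $\mathcal G_i$ of those trajectories and $\mathbb E(Y_i\mid\mathcal G_{i-2})=0$, then
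$$\Big|\sum_iY_i\Big|_P\le C\Big(\sum_i|Y_i|_P^2\Big)^{1/2}.\tag{3}$$
This is Burkholder's inequality, applied to even and odd indices separately. For progressively measurable $L^P$-valued $Z$ and $1\le p<\infty$,
$$\Big\|\,\Big|\int_0^1Z\,dW\Big|_P\Big\|_p\le C\Big\|\Big(\int_0^1|Z(t)|_P^2\,dt\Big)^{1/2}\Big\|_p,\tag{4}$$
because $L^P$ has martingale type 2, see [10].

Unless stated otherwise, constants depend only on the class parameters and the exponents of the norms involved.

## 3. The multilevel rank quadrature for noisy information

Let $m=M-1$, and let $J$ be the largest integer with $2^J\le\min\{n,M^2\}$. For $l=0,\dots,J$, put $t^l_i=i2^{-l}$ and $K_l=2^{l/2}$, and define
$$\psi_l(x)=\Phi^{-1}\Big(\frac{x+K_l}{m+2K_l}\Big),\qquad x\in[0,m].$$
The ranks and their scores are
$$R_j(t)=\#\{k:\tilde W_k(t)<\tilde W_j(t)\},\qquad \hat W^l_j(t)=\sqrt t\,\psi_l(R_j(t)).$$
The offset $K_l$ damps extreme ranks, which change too rarely to resolve time steps of length $2^{-l}$. The quadrature for the $j$th integral is
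$$\mathcal A^{R}_{j}=\tilde X_j(0)\hat W_j^0(1)+\sum_{l=1}^J\ \sum_{\substack{0<i<2^l\\ i\text{ odd}}}\big(\tilde X_j(t^l_i)-\tilde X_j(t^l_{i-1})\big)\big(\hat W^l_j(t^l_{i+1})-\hat W^l_j(t^l_i)\big).\tag{5}$$
If every $\hat W^l_j$ is replaced by $W_j$, then (5) telescopes to the Riemann–Maruyama sum with $2^J$ steps.

**Theorem 1.** *Let $1\le p\le r$ and $p<q$. For all $n\ge1$, $M\ge2$, $\delta_1\ge0$, $X\in F_L^{\varrho,r,q}$, $p_X\in\mathcal K^1$ and every order preserving $g$,*
$$\|\mathcal I(X,W)-\mathcal A^R_1\|_p\le C(n^{-\varrho}+\delta_1+\varepsilon_M),$$
*where*

*(i) $\varepsilon_M=M^{-1/2}$ if $1/2<\min\{2\varrho,\theta_*\}$;*

*(ii) $\varepsilon_M=M^{-2\varrho}$ if $2\varrho<\min\{1/2,\theta_*\}$;*

*(iii) $\varepsilon_M=M^{-\theta}\log^5M$ in the remaining cases.*

*The same bounds hold for $\big\|\,|\mathcal I(X,W)-\mathcal A_1^R|_P\big\|_p$ with any finite $P\ge\max\{2,p\}$.*

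The ranks do not depend on $g$, so we may take $g(t,y)=y$. We first analyse one level $l\le J$, and write $K=K_l\in[1,M]$, $h=2^{-l}=K^{-2}$ and $\psi=\psi_l$. Put
$$\kappa(x)=K+\min\{x,m-x\},\qquad\lambda(u)=\psi(m\Phi(u)),\qquad\omega(u)=\langle u\rangle^3\Big(\frac K{K+m\bar\Phi(|u|)}\Big)^{1/2}.$$
For $t>0$ and $u=y/\sqrt t$, let $N(t,y)=\#\{j\ge2:W_j(t)<y\}$ and
$$D(t,y)=\sqrt t\,\lambda(u)-y,\qquad \xi(t,y)=\sqrt t\,\big(\psi(N(t,y))-\lambda(u)\big).$$
Then
$$\hat W_1^l(t)-W(t)=D(t,W(t))+\xi(t,W(t)).\tag{6}$$
Both terms tend to zero as $t\to0$.

Let $\{\mathcal B_v\}$ be the filtration of $W_2,\dots,W_M$, and set
$$H_v(t,y)=\mathbb E(\xi(t,y)\mid\mathcal B_v),\qquad 0\le v<t.$$
Although $\xi$ is discontinuous, $H_v$ is smooth for $t>v$.

**Lemma 1.** *We have $|\partial_yD|+\sqrt t\,|\mathcal LD|\le C\omega(u)$. Moreover, if $\epsilon=\sqrt{(t-v)/t}$ satisfies $K\epsilon\ge1$, then*
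$$|\xi-H_v|_P\le C\sqrt t\,h^{1/4}\epsilon^{1/2}\omega(u),\tag{7}$$
$$|\partial_yH_v|_P\le Ch^{1/4}\epsilon^{-1/2}\omega(u),\tag{8}$$
$$|\mathcal LH_v|_P\le Ct^{-1/2}h^{1/4}\epsilon^{-3/2}\omega(u).\tag{9}$$

**Proof.** *The function $D$.* Since $\lambda$ is odd, assume $u\ge0$. Put $\alpha=K/(m+2K)$ and $x=\min\{1,\alpha/\bar\Phi(u)\}$. From $\Phi(\lambda)=\alpha+(1-2\alpha)\Phi(u)$ we get $0\le\lambda\le u$ and
$$u-\lambda\le\min\{u,\alpha/\phi(u)\}\le C\langle u\rangle x.$$
Also $\lambda'=(1-2\alpha)e^{-(u^2-\lambda^2)/2}$ and $\lambda''=\lambda'(\lambda\lambda'-u)$. Hence $0\le1-\lambda'\le C\langle u\rangle^2x$ and $|\lambda''|\le C\langle u\rangle^3x$. The first claim follows from
$$\partial_yD=\lambda'-1,\qquad2\sqrt t\,\mathcal LD=\lambda-u\lambda'+\lambda'',\qquad \frac x2\le \frac{K}{K+m\bar\Phi(u)}\le1.$$

*Estimates for the scores.* Write $Y=O_*(z)$ if $|Y|_P\le C_Pz$ for every finite $P$. Such bounds can be multiplied, and they are preserved by conditional expectation. Let $N=N(t,y)$, $\mu=m\Phi(u)$ and $\bar\kappa=\kappa(\mu)$. Note that $\bar\kappa\epsilon\ge1$ and $h^{1/4}\omega(u)=\langle u\rangle^3\bar\kappa^{-1/2}$.

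By (2), $\psi'\le C/(\langle\psi\rangle\kappa)$. Since $\psi''=\psi\,(\psi')^2$ and $\psi'''=(1+2\psi^2)(\psi')^3$, we have $|\psi^{(i)}|\le C\kappa^{-i}$ for $i=1,2,3$.

Rosenthal's inequality gives $N-\mu=O_*(\bar\kappa^{1/2})$. The function $\kappa$ is concave, 1-Lipschitz and at least 1. Considering whether $|N-\mu|\le\bar\kappa/2$, we find
$$\bar\kappa/\kappa(N)\le2+4(N-\mu)^2/\bar\kappa=O_*(1).$$
The mean value theorem now yields
$$\sup_{x\in[0,m],\ |x-N|\le2}|\psi^{(i)}(x)-\psi^{(i)}(\mu)|=O_*(\bar\kappa^{-i-1/2}),\qquad i=0,1,2.\tag{10}$$

*Estimates for the conditional probabilities.* Given $\mathcal B_v$, the variable $N$ is a sum of independent Bernoulli variables with parameters $\beta_j=\Phi(\zeta_j)$, where $\zeta_j=(y-W_j(v))/\sqrt{t-v}$. Put
$$\beta_j'=\sqrt t\,\partial_y\beta_j=\phi(\zeta_j)/\epsilon,\qquad\beta''_j=t\,\partial_y^2\beta_j=-\zeta_j\phi(\zeta_j)/\epsilon^2.$$
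Then $\mathcal L\beta_j=\beta''_j/t$. Differentiating $\mathbb E\beta_j=\Phi(u)$ gives $\mathbb E\beta_j'=\phi(u)$ and $\mathbb E\beta''_j=\phi'(u)$. Under the probability measure with density $\beta_j'/\phi(u)$, the variable $\zeta_j$ is normal with mean $\epsilon u$ and variance $1-\epsilon^2$. Hence $\mathbb E|\beta_j''|\le\langle u\rangle\phi(u)/\epsilon$.

Suppose that $Y_2,\dots,Y_M$ are independent and $\mathbb E|Y_j|^P\le C_P\epsilon\phi(u)$ for all $P\ge2$. Since $m\epsilon\phi(u)\le C\langle u\rangle\bar\kappa\epsilon$ and $\bar\kappa\epsilon\ge1$, Rosenthal's inequality gives
$$\sum_j(Y_j-\mathbb EY_j)=O_*\big(\langle u\rangle(\bar\kappa\epsilon)^{1/2}\big).\tag{11}$$
This applies to $\epsilon\beta'_j$, $\epsilon^2\beta''_j$ and $\epsilon^2|\beta''_j|$, because their $P$th absolute powers are at most $C_P\phi(\zeta_j)$ and $\mathbb E\phi(\zeta_j)=\epsilon\phi(u)$. Thus
$$\begin{aligned}\sum\beta_j'&=m\phi(u)+O_*(\langle u\rangle\bar\kappa^{1/2}\epsilon^{-1/2})=O_*(\langle u\rangle\bar\kappa),\\ \sum\beta''_j&=m\phi'(u)+O_*(\langle u\rangle\bar\kappa^{1/2}\epsilon^{-3/2}),\\ \sum|\beta_j''|&=O_*(\langle u\rangle^2\bar\kappa/\epsilon).\end{aligned}\tag{12}$$
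Since $\sum(\beta_j')^2\le\epsilon^{-1}\sum\beta_j'$, we also obtain
$$\sum_{j\ne k}\beta_j'\beta_k'=(m\phi(u))^2+O_*(\langle u\rangle^2\bar\kappa^{3/2}\epsilon^{-1/2}).\tag{13}$$

*Proof of (7).* Let $N'$ be a conditionally independent copy of $N$ given $\mathcal B_v$. Then $N-N'$ is a sum of independent symmetric variables with values in $\{0,\pm1\}$. Each is nonzero with probability $2\mathbb E\beta_j(1-\beta_j)\le C\epsilon\phi(u)$. By (11),
$$|\psi(N)-\psi(N')|\le C|N-N'|\big(\kappa(N)^{-1}+\kappa(N')^{-1}\big)=O_*(\langle u\rangle\bar\kappa^{-1/2}\epsilon^{1/2}).$$
Jensen's inequality gives (7).

*Proof of (8) and (9).* The function $G=\mathbb E(\psi(N)\mid\mathcal B_v)$ is affine in each $\beta_j$. Its derivatives $G_j$ and $G_{jk}$, $j\ne k$, in these variables are conditional expectations of first and second differences of $\psi$, taken within distance 2 of $N$. By (10),
$$\max_j|G_j-\psi'(\mu)|=O_*(\bar\kappa^{-3/2}),\qquad\max_{j\ne k}|G_{jk}-\psi''(\mu)|=O_*(\bar\kappa^{-5/2}).\tag{14}$$
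The chain rule gives
$$\partial_yH_v=\sum\beta_j'G_j-m\phi(u)\psi'(\mu),$$
$$\begin{aligned}\sqrt t\,\mathcal LH_v={}&\tfrac12\big[G-\psi(\mu)\big]+\Big[\sum\beta_j''G_j-m\phi'(u)\psi'(\mu)\Big]\\&+\tfrac12\Big[\sum_{j\ne k}\beta_j'\beta_k'G_{jk}-(m\phi(u))^2\psi''(\mu)\Big].\end{aligned}$$
By (12) and (14), $\partial_yH_v=O_*(\langle u\rangle\bar\kappa^{-1/2}\epsilon^{-1/2})$. By (10) and (12)–(14), the three brackets are, in order,
$$O_*(\bar\kappa^{-1/2}),\qquad O_*(\langle u\rangle^2\bar\kappa^{-1/2}\epsilon^{-3/2}),\qquad O_*(\langle u\rangle^2\bar\kappa^{-1/2}\epsilon^{-1/2}).$$
Since $\epsilon\le1$, this proves (8) and (9). ∎

**Lemma 2.** *Let $\omega^*=\sup_{0<t\le1}t^{1/8}\omega(W(t)/\sqrt t)$. If $0\le\nu\le1/2$ and $\nu<\gamma\le1$, then*
$$\|\omega^*\|_{1/\gamma}\le C_\gamma(\gamma-\nu)^{-4}(K/M)^\nu .$$

**Proof.** By (2), $\omega(u)\le C(K/M)^\nu\langle u\rangle^4e^{\nu u^2/2}$. Let $U=\sup_{1/2\le t\le1}|W(t)|/\sqrt t$. For $x\ge1$, cover $[1/2,1]$ by at most $Cx^2$ intervals $[z,z(1+x^{-2})]$. The reflection principle gives $\mathbb P(U>x)\le Cx^2e^{-x^2/2}$. Therefore
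$$\mathbb E\big(\langle U\rangle^4e^{\nu U^2/2}\big)^{1/\gamma}\le C\int_0^\infty\langle x\rangle^{4/\gamma+3}e^{-(1-\nu/\gamma)x^2/2}\,dx\le C(\gamma-\nu)^{-2/\gamma-2}.$$
By scaling, the same bound holds on each interval $[2^{-k-1},2^{-k}]$. Raise it to the power $\gamma$ and sum with the weights $2^{-k/8}$. ∎

**Proposition 1.** *Let $p\ge1$, $s\ge2$ and $\gamma=1/p-1/s>0$. For $0\le i<2^l$, let $d_i$ be a $\Sigma_{ih}$-measurable function of the first trajectory, and let $\Delta_i$ denote the increment over $[ih,(i+1)h]$. Then*
$$\Big\|\,\Big|\sum_id_i\,\Delta_i(\hat W_1^l-W)\Big|_P\Big\|_p\le C\|\omega^*\|_{1/\gamma}\max_i\|d_i\|_s .$$

**Proof.** Put $d(t)=d_i$ on $(ih,(i+1)h]$ and
$$V=\omega^*\Big[\Big(\int_0^1d(t)^2t^{-1/4}dt\Big)^{1/2}+\int_0^1|d(t)|t^{-5/8}dt\Big].$$
By the Hölder and Minkowski inequalities, $\|V\|_p\le C\|\omega^*\|_{1/\gamma}\max_i\|d_i\|_s$. It suffices to bound each contribution from (6) by $C\|V\|_p$. For $D$, this follows from Itô's formula, Lemma 1 and (4).

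To treat $\xi$, define $v_k(t)=((i-1)2^{-k})^+$ for $t\in(i2^{-k},(i+1)2^{-k}]$. All functions below are evaluated at $(t,W(t))$. Itô's formula, with the other trajectories frozen, gives
$$\sum_id_i\Delta_i\xi=A_1+A_2+A_3,$$
where
$$A_1=\sum_id_i\Delta_i\big(\xi-H_{((i-1)h)^+}\big),\qquad A_2=\int_0^1d(t)\,\partial_yH_{v_l(t)}\,dW(t),\qquad A_3=\int_0^1d(t)\,\mathcal LH_{v_l(t)}\,dt.$$
At $t=0$ we set $\xi=H_0=0$, by continuity. In every use of Lemma 1 below, either $v=0$ or $t-v\ge h$, so $K\epsilon\ge1$.

The $i$th term of $A_1$ is $\mathcal B_{(i+1)h}$-measurable and has mean zero given $\mathcal B_{((i-1)h)^+}$. By (7), its norm is at most $C|d_i|h^{1/2}\omega^*$. Hence (3) gives $|A_1|_P\le CV$.

By (8), $|\partial_yH_{v_l(t)}|_P\le Ct^{-1/8}\omega^*$. Hence (4) gives $\|\,|A_2|_P\|_p\le C\|V\|_p$.

Since $v_0=v_1=0$, we can write
$$A_3=\int_0^1d(t)\,\mathcal LH_0\,dt+\sum_{k=2}^l\sum_{i=2}^{2^k-1}Y_{k,i},\qquad Y_{k,i}=\int_{i2^{-k}}^{(i+1)2^{-k}}d(t)\big(\mathcal LH_{v_k(t)}-\mathcal LH_{v_{k-1}(t)}\big)dt .$$
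By (9), the first integral is at most $CV$ in absolute value.

On the interval defining $Y_{k,i}$ we have $(i-3)2^{-k}\le v_{k-1}\le v_k=(i-1)2^{-k}$. Differentiation in $(t,y)$ commutes with the conditional expectations, because the derivatives of $\beta_j$ are locally bounded for $t>v$. Thus $Y_{k,i}$ is $\mathcal B_{(i-1)2^{-k}}$-measurable and has mean zero given $\mathcal B_{((i-3)2^{-k})^+}$.

By (9), both terms $\mathcal LH$ in $Y_{k,i}$ have norm at most $Ch^{1/4}2^{3k/4}\omega^*$. By (3) and the Cauchy–Schwarz inequality,
$$\Big|\sum_iY_{k,i}\Big|_P\le Ch^{1/4}2^{3k/4}\,2^{-k/2}\,\omega^*\Big(\int_0^1d(t)^2dt\Big)^{1/2}\le C2^{-(l-k)/4}V.$$
Summing over $k\le l$ gives $|A_3|_P\le CV$. ∎

**Proof of Theorem 1.** First replace every $\hat W^l_1$ in (5) by $W$. By Burkholder's inequality, as in [5], the resulting Riemann–Maruyama sum has $L^r$ error at most
$$C(2^{-J\varrho}+\delta_1)\le C(n^{-\varrho}+M^{-2\varrho}+\delta_1).$$
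It differs from $\mathcal A_1^R$ by a sum over $l\le J$ of the expressions in Proposition 1. We split their coefficients into the part coming from $\delta_1p_X$ and the part coming from $X$.

The first part has $L^q$ norm at most $C\delta_1$. Apply Proposition 1 and Lemma 2 with $s=q$, $\gamma=b$ and $\nu=b/2$. Since $2^{J/2}\le M$, the total contribution is at most
$$C\delta_1\sum_{l\le J}(2^{l/2}/M)^{b/2}\le C\delta_1.$$

For the second part, let $\tau\in[0,1]$ and $1/s=\tau/r+(1-\tau)/q$. By interpolation, the coefficients have $L^s$ norm at most $C2^{-l\varrho\tau}$. Here $\gamma=\gamma(\tau)=b-\tau(b-a)$. For $0\le\nu\le1/2$ with $\nu<\gamma(\tau)$, the total contribution is therefore at most
$$C(\gamma(\tau)-\nu)^{-4}M^{-\nu}\sum_{l=0}^J2^{l(\nu/2-\varrho\tau)}.\tag{15}$$
Observe that
$$\gamma\big(x/(2\varrho)\big)>x\iff x<\theta_*,\tag{16}$$
with equality on the left at $x=\theta_*$.

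In case (i), take $\nu=1/2$ and $\tau$ slightly larger than $1/(4\varrho)$. The sum in (15) is then bounded.

In case (ii), take $\tau=1$ and $\nu$ slightly larger than $2\varrho$. The sum is then at most $CM^{\nu-2\varrho}$.

In case (iii), take $\tau=\theta/(2\varrho)$ and $\nu=\theta-\theta/\log(eM)$. Then $\gamma(\tau)\ge\theta$, $M^{-\nu}\le CM^{-\theta}$, and the sum is at most $J+1\le C\log M$. ∎

**Remark 1.** Let $p=1$ and $q>2$. Then $a\ge1/2$ and $b>1/2$. By (16), case (i) holds for $\varrho>1/4$, case (ii) holds for $\varrho<1/4$, and $\theta=1/2$ for $\varrho=1/4$. If instead $p=r<q$, then $a=0$ and $1/\theta=1/(2\varrho)+rq/(q-r)$.

## 4. Lower bounds and optimality of the rank quadrature

We begin with bounds that need only smooth disturbances. The first two terms below are standard, compare [5]. The third is the two-point argument of [9], applied to $M$ trajectories.

**Lemma 3.** *For $p\ge1$, $\delta_1\in[0,1]$, $\delta_2\ge0$ and $\mathcal W\in\{\mathcal W_\uparrow,\mathcal W_0\}$,*
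$$e_{n,M}^{(p)}(\mathcal W,\delta_1,\delta_2)\ge c\big(n^{-\varrho}+\delta_1+\min\{\delta_2,M^{-1/2}\}\big).$$

**Proof.** Divide $[0,1]$ into intervals of length $h=1/(2n)$. At least $n$ of them have no node $z_i$ in their interior. Let $X(t)=\frac L{2\pi}h^\varrho\sin(2\pi t/h)$ on these intervals and $X=0$ elsewhere. Then $\mathcal I(X,W)$ is independent of the exact data, and it is Gaussian with standard deviation at least $cn^{-\varrho}$.

The constant integrands $\pm\min\{1,L\}\delta_1$ can both be observed as zero. This gives the term $\delta_1$.

Finally, take $X=L$ and $\mu=\min\{\delta_2,M^{-1/2}\}$, and compare $g(t,y)=y$ with $g(t,y)=y+\mu t$. As functions of the observed paths, the two integrals differ by $L\mu$. By the Cameron–Martin formula, the laws $Q_0,Q_1$ of these paths satisfy
$$\int\min\{dQ_0,dQ_1\}=2\bar\Phi(\mu\sqrt M/2)\ge2\bar\Phi(1/2).$$
So the two mean errors add up to at least $c\mu$. ∎

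For the remaining bounds we must rule out algorithms that use the numerical values of $\tilde W_j$ as well as their order. Fix $\delta_2>0$ and $y_0\in\mathbb R$. For a finite set $Z\subset(0,1]$, the *pattern* $\Pi_Z$ records

- the order of $W_1(z),\dots,W_M(z)$ for each $z\in Z$;
- the integers $\lfloor W_j(z)/\delta_2\rfloor$ for $z\in Z$ and $j\le M$;
- the indicators $\mathbf 1\{W_j(1/2)>y_0\}$ for $j\le M$.

**Lemma 4.** *Let $X(t)=x(t)\mathbf 1\{W(1/2)>y_0\}$ belong to $F^{\varrho,r,q}_L$, where $x$ is deterministic, continuous and zero on $[0,1/2]$. Then*
$$e^{(p)}_{n,M}(\mathcal W_\uparrow,\delta_1,\delta_2)\ge\inf_{Z,\chi}\|\mathcal I(X,W)-\chi(\Pi_Z)\|_p,$$
*where $\chi$ ranges over all real functions of the pattern.*

**Proof.** Fix an algorithm $\mathcal A$ and $\eta>0$, take $p_X=0$, and write $\mathcal I=\mathcal I(X,W)$. Truncating $\mathcal A$ at a high level increases its error by at most $\eta$, uniformly in $g$. So assume that $\mathcal A$ is bounded. Let $Z$ consist of $1/2$ and the positive nodes $z_i$.

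For integers $A,k\ge1$, divide the window $[-A\delta_2,A\delta_2)$ into half-open cells $C_1<C_2<\cdots$ of length $2^{-k}\delta_2$. Give each pair $(z,i)$, $z\in Z$, a label $\ell(z,i)\in\mathbb N$, strictly increasing in the lexicographic order. If $y\in C_i$ has relative position $f\in[0,1)$ in its cell, put
$$g(z,y)=\delta_2\Big(\lfloor y/\delta_2\rfloor+\frac{\ell(z,i)+f}{\ell(z,i)+f+1}\Big).$$
For all other $(t,y)$, put $g(t,y)=y$. Then $g$ is order preserving and $|g(t,y)-y|\le\delta_2$.

Let $\Omega_0$ be the event that, for each $z\in Z$, the values $W_j(z)$ lie in distinct cells of the window, and that no $W_j(1/2)$ lies in the cell containing $y_0$. On $\Omega_0$, let $S$ be the set of the $M|Z|$ labels of occupied cells, and let $\mathbf f$ be the array of relative positions. The pattern determines which element of $S$ belongs to which observation. It also determines the observed values of the $X_j$. Hence
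$$\mathcal A=\Psi(\Pi_Z,S,\mathbf f)\quad\text{on }\Omega_0,$$
where $\Psi$ is a bounded function that depends neither on $k$ nor on the labelling. Let $\bar\Psi(\Pi,S)$ be its Lebesgue average over $\mathbf f$.

Ramsey's theorem states that, for any finite colouring of the subsets of $\mathbb N$ of a fixed finite size, some infinite set has all its subsets of that size in one colour. For fixed $A$, only finitely many patterns occur on $\Omega_0$. Colour $S$ by the vector $(\lfloor\bar\Psi(\Pi,S)/\eta\rfloor)_\Pi$, and take all labels from such an infinite set. Then $|\bar\Psi(\Pi,S)-\chi(\Pi)|\le\eta$ for a function $\chi$ bounded by $\sup|\mathcal A|+\eta$. We extend $\chi$ by zero to other patterns.

Let $\mathcal C_k$ be generated by the integers $\lfloor2^kW_j(z)/\delta_2\rfloor$ and the processes $W_j-\mathbb E(W_j\mid W_j(z),z\in Z)$. These processes are independent of the values at the nodes, whose joint density is continuous and positive. Hence, on $\Omega_0\in\mathcal C_k$, the conditional density of $\mathbf f$ tends uniformly to 1 as $k\to\infty$. For large $k$ it follows that
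$$|\mathbb E(\mathcal A\mid\mathcal C_k)-\chi(\Pi_Z)|\le2\eta\quad\text{on }\Omega_0 .$$
By martingale convergence, $\mathbb E(\mathcal I\mid\mathcal C_k)\to\mathcal I$ in $L^p$. Choosing first $A$ and then $k$ large also makes $\mathbb P(\Omega_0^c)$ arbitrarily small. For such a choice,
$$\|\mathcal I-\mathcal A\|_p\ge\|\mathbb E(\mathcal I-\mathcal A\mid\mathcal C_k)\|_p\ge\|\mathcal I-\chi(\Pi_Z)\|_p-4\eta .$$
Let $\eta\to0$. ∎

**Proposition 2.** *Let $1\le p\le r$, $p<q$, $\delta_2\in(0,1]$, $u\ge1$ and $w=\bar\Phi(u)$. Then, for every $n$,*
$$e^{(p)}_{n,M}(\mathcal W_\uparrow,\delta_1,\delta_2)\ge\frac cu\min\Big\{w^b,\ w^a\big(M\phi(u)+u+\delta_2^{-1}\big)^{-2\varrho}\Big\}.$$

**Proof.** For a small absolute constant $c_0>0$, put
$$\sqrt h=\frac{c_0}{M\phi(u)+u+\delta_2^{-1}},\qquad k=\Big\lfloor\frac1{2u^2h}\Big\rfloor,\qquad s_i=\frac12+ih.$$
Then $kh\ge1/(4u^2)$ and $s_k\le(1+u^{-2})/2$. Let $y_0=u/\sqrt2$ and $E=\{W(1/2)>y_0\}$, so that $\mathbb P(E)=w$. The process
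$$X(t)=A\,\mathbf 1_E\,\mathbf 1_{[s_0,s_k]}(t)\sin\frac{2\pi(t-s_0)}h,\qquad A=\frac L{2\pi}\min\{w^{-1/q},w^{-1/r}h^\varrho\},$$
belongs to $F^{\varrho,r,q}_L$.

For $0\le i<k$, let $B_i$ be the Brownian bridge obtained by subtracting from $W$ its chord on $[s_i,s_{i+1}]$. Then
$$\mathcal I(X,W)=A\mathbf 1_E\sum_{i}\zeta_i,\qquad \zeta_i=\int_{s_i}^{s_{i+1}}\sin\frac{2\pi(t-s_0)}h\,dB_i(t).$$
Call $i$ *free* if both of the following hold:

(a) $|W(s_{i+1})-W(s_i)|\le\sqrt h$ and $\sup|B_i|\le\sqrt h$;

(b) the interval $[W(s_i)-2\sqrt h,\,W(s_i)+2\sqrt h]$ contains no point of $\delta_2\mathbb Z$, and no $W_j$, $j\ge2$, visits it during $[s_i,s_{i+1}]$.

We claim that (b) has conditional probability at least $1/4$ given $E$. With conditional probability at least $1/2$ we have $W(s_i)\ge y_0$. By the strong Markov property, a trajectory that visits the interval in (b) ends, at time $s_{i+1}$, within $3\sqrt h$ of $W(s_i)$ with probability at least $1/2$. Since $\sqrt h\le c_0/u$ and $1/2\le s_{i+1}\le(1+u^{-2})/2$, the density of $W_j(s_{i+1})$ on $[y_0-3\sqrt h,\infty)$ is at most $C\phi(u)$. So, when $W(s_i)\ge y_0$, the probability of any visit is at most $CM\sqrt h\,\phi(u)\le Cc_0$.

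The conditional density of $W(1/2)$ given $E$ is decreasing on its support and bounded by $Cu$. Conditioning also on $W(s_i)-W(1/2)$, we see that the interval meets $\delta_2\mathbb Z$ with probability at most $C\sqrt h\,(u+\delta_2^{-1})\le Cc_0$. The claim follows for small $c_0$.

Condition (a) and $\zeta_i$ are jointly independent of (b) and $E$. By scaling,
$$\mathbb E\big(|\zeta_i|\mathbf 1\{i\text{ is free}\}\mid E\big)\ge c\sqrt h.\tag{17}$$

Now multiply the free bridges by independent random signs $\sigma_i$. The bridges are symmetric and independent of each other and of everything else, and their signs do not affect which indices are free. So this operation preserves the joint law of the trajectories. By (a) and (b), it also leaves every pattern $\Pi_Z$ unchanged. Symmetry and convexity therefore give, for all $Z$ and $\chi$,
$$\|\mathcal I(X,W)-\chi(\Pi_Z)\|_p\ge A\Big\|\mathbf 1_E\sum_{i\text{ free}}\sigma_i\zeta_i\Big\|_p.$$
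By the Jensen, Khintchine and Cauchy–Schwarz inequalities and (17), the right side is at least
$$cAw^{1/p}k^{-1/2}\sum_i\mathbb E\big(|\zeta_i|\mathbf 1\{i\text{ is free}\}\mid E\big)\ge cAw^{1/p}\sqrt{kh}\ge cAw^{1/p}/u .$$
Lemma 4 completes the proof. ∎

We can now state the main result.

**Theorem 2.** *Let $1\le p\le r$, $p<q$, $n\ge1$, $M\ge2$ and $\delta_1\in[0,1]$. Write $e=e^{(p)}_{n,M}(\mathcal W_\uparrow,\delta_1,\delta_2)$.*

*(i) If $1/2<\min\{2\varrho,\theta_*\}$, then, uniformly for $M^{-1/2}\le\delta_2\le1$,*
$$e=\Theta(n^{-\varrho}+\delta_1+M^{-1/2}).$$

*(ii) If $2\varrho<\min\{1/2,\theta_*\}$, then, uniformly for $M^{-1/2}\le\delta_2\le1$,*
$$e=\Theta(n^{-\varrho}+\delta_1+M^{-2\varrho}).$$

*(iii) In all cases, for $\delta_2\in(0,1]$ and with $c$ depending also on $\delta_2$,*
$$c\big(n^{-\varrho}+\delta_1+M^{-\theta}\log^{-3/2}M\big)\le e\le C\big(n^{-\varrho}+\delta_1+M^{-\theta}\log^5M\big).$$

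*The upper bounds are attained by the quadrature (5).*

**Proof.** The upper bounds are Theorem 1. Lemma 3 gives the terms $n^{-\varrho}$, $\delta_1$ and $M^{-1/2}$. Proposition 2 with $u=1$ gives $e\ge c(M+\delta_2^{-1})^{-2\varrho}$. This proves (i), (ii), and also (iii) when $\theta\in\{1/2,2\varrho\}$ or $M$ is bounded.

For large $M$, define $u\ge1$ by $w=M^{-2\varrho/(2\varrho+b-a)}$. Then $Mw\ge1$, $u\le\sqrt{2\log M}$, and
$$w^a(Mw)^{-2\varrho}=w^b=M^{-\theta_*}.$$
By (2), $M\phi(u)+u+\delta_2^{-1}\le CuMw/\delta_2$. Proposition 2 gives $e\ge c\,\delta_2^{2\varrho}u^{-1-2\varrho}M^{-\theta_*}$, which finishes (iii). ∎

In the smooth class of [5] we obtain the full dependence on the precision.

**Corollary 1.** *For $\varrho>1/4$, $q>r$, $\delta_1\in[0,1]$ and $\delta_2\in[0,1)$,*
$$e^{(1)}_{n,M}(\mathcal W_0,\delta_1,\delta_2)=\Theta\big(n^{-\varrho}+\delta_1+\min\{\delta_2,M^{-1/2}\}\big).$$

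**Proof.** The lower bound is Lemma 3. If $\delta_2>M^{-1/2}$, use Theorem 1 and Remark 1. Otherwise use the Riemann–Maruyama quadrature. By [5, Theorem 1(i)], its $L^r$ error in this class is at most $C(n^{-\varrho}+\delta_1+\delta_2+\delta_1\delta_2)$. ∎

**Remark 2.** The three exponents in $\theta$ have different causes. A common drift of size $M^{-1/2}$ cannot be detected reliably. A typical trajectory keeps its rank for a time of order $M^{-2}$, so oscillations of $X$ at that scale cost $M^{-2\varrho}$. Finally, $X$ may be large on the rare event that its Wiener trajectory has few neighbours, which gives $\theta_*$.

## 5. Monte Carlo approximation

### 5.1. Error bound

The outputs $\mathcal A^R_1,\dots,\mathcal A^R_M$ are dependent, and by Theorem 2 their worst-case $L^2$ errors decay more slowly than $M^{-1/2}$. Their Monte Carlo average nevertheless has the usual rate.

**Theorem 3.** *Let $\varrho>1/4$ and $q>2$, and let $f$ be Lipschitz. For all $n\ge1$, $M\ge2$, $\delta_1\ge0$, $X\in F_L^{\varrho,r,q}$, $p_X\in\mathcal K^1$ and every order preserving $g$,*
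$$\Big\|\mathbb Ef(\mathcal I(X,W))-\frac1M\sum_{j=1}^Mf(\mathcal A_j^R)\Big\|_2\le C\operatorname{Lip}(f)\,\big(n^{-\varrho}+\delta_1+M^{-1/2}\big).$$

**Proof.** The average of the $f(\mathcal I(X_j,W_j))$ has error at most $C\operatorname{Lip}(f)M^{-1/2}$. It remains to bound $\|M^{-1}\sum_j|e_j|\,\|_2$, where $e_j=\mathcal I(X_j,W_j)-\mathcal A_j^R$.

Choose $p_0\in(2,q)$, and then $P\ge p_0$ with $2(P-1)/(P-2)\le p_0$. Let $\Gamma_j$ be the $L^P$ norm of $e_j$ over all trajectories except the $j$th. By the symmetry of (5), the variables $\Gamma_j$ are independent and identically distributed. Theorem 1 and Remark 1 give
$$\mathbb E\Gamma_1\le C(n^{-\varrho}+\delta_1+M^{-1/2}).$$

We also have $\|\Gamma_1\|_{p_0}\le C(1+\delta_1)$. Indeed, Burkholder's inequality gives this bound for the exact integral and for the Riemann–Maruyama sum with exact $W$. For the level errors, apply Proposition 1 and Lemma 2 with $p=p_0$, $s=q$ and $\nu=\gamma/2$, and sum the geometric series.

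Put $\bar\Gamma=M^{-1}\sum_j\Gamma_j$ and $Y=M^{-1}\sum_j|e_j|^P\Gamma_j^{1-P}$, omitting terms with $\Gamma_j=0$. Then $\mathbb EY=\mathbb E\Gamma_1$, and Hölder's inequality gives $M^{-1}\sum_j|e_j|\le\bar\Gamma^{1-1/P}Y^{1/P}$. Applying Hölder's inequality again,
$$\Big\|\frac1M\sum_j|e_j|\Big\|_2\le\|\bar\Gamma\|_{2(P-1)/(P-2)}^{1-1/P}(\mathbb E\Gamma_1)^{1/P}\le\|\bar\Gamma\|_{p_0}.$$
By independence and Rosenthal's inequality, $\|\bar\Gamma\|_{p_0}\le\mathbb E\Gamma_1+CM^{-1/2}\|\Gamma_1\|_{p_0}$. ∎

The pricing example in [5] has a Lipschitz payoff and an integrand in $F_L^{1/2,2,q}$ with $q>2$. For it, Theorem 3 gives (1) without $\delta_2$, for every order preserving disturbance.

### 5.2. Implementation

The quadrature needs one sort of $M$ numbers at each of the $2^J\le n$ nodes. After that, the sums (5) can be computed independently for each trajectory. All $M$ integrals cost $\mathcal O(nM\log M)$ comparisons and $\mathcal O(nM)$ arithmetic operations and evaluations of $\Phi^{-1}$. The number of noisy evaluations is no larger than for the Riemann–Maruyama quadrature. We have not run numerical experiments.

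## 6. Conclusions

When independent trajectories share an order preserving disturbance, increasing their number removes the error floor caused by noise in the Wiener process. For $q>2$, the remaining mean absolute error is of order $M^{-1/2}$ when $\varrho>1/4$ and $M^{-2\varrho}$ when $\varrho<1/4$. The multilevel rank quadrature attains both rates, and it attains the optimal power of $M$ in every $L^p$ with $1\le p\le r$ and $p<q$.

The exact logarithmic factors in Theorem 2(iii) remain open. Strict monotonicity is used in the upper bounds, so they do not cover rounding to a finite set of machine numbers, which creates ties.
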